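# Smart PAC-Learners with Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

A PAC-learner is not told the domain distribution $D$, and it is natural to ask what this ignorance costs. Darnstädt and Simon showed that, for most $D$, one proper learner can match the failure probability of the best learner specialized to $D$ up to a constant factor. Their learner may be twice as inaccurate as its competitor, and the measure of the exceptional distributions is only inversely proportional to that factor. In this paper we reduce the accuracy from $2\varepsilon$ to $(1+\gamma)\varepsilon$ and make the exceptional set exponentially small. With $O(\ln(1/(\beta\delta))/(\gamma^2\varepsilon))$ additional examples, whatever the concept class, an explicit improper learner comes within $\delta$ of the optimal failure probability on all distributions outside a set of measure $\beta$. The result extends to infinite domains and to agnostic learning. Where the specialized learner never fails, a second method replaces $\gamma^2$ by $\gamma$. For $\beta=\delta$, both bounds are optimal up to constant factors. We also show that no accuracy factor below $2$ is possible without both improper hypotheses and additional examples.

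## 1 Introduction

Consider a finite concept class $\mathcal H$ over a finite domain $X$. A learner who knows the domain distribution $D$ can tailor her strategy to it [2]. Let $\delta_D^*(\varepsilon,m)$ be the smallest probability, in the worst case over all targets, with which she returns an $\varepsilon$-inaccurate hypothesis after $m$ examples. For a learner $L$ who does not know $D$, let $\delta^L_{D,h}(\varepsilon,m)$ be the corresponding probability for target $h$.

Darnstädt and Simon [4, Theorem 10] proved that "smart" learners exist in the following sense. For every probability measure $\mu$ on the domain distributions and all $c>1$, $\kappa>0$, there is a proper learner $L$ such that, for every $h\in\mathcal H$,

$$\delta^L_{D,h}(2\varepsilon,m)\le 2c\cdot\delta^*_D(\varepsilon,m) \tag{1}$$

holds for all $D$ outside a set of measure less than $1/c+\kappa$.

They point out two limitations: the accuracy is doubled, and the exceptional set is large unless $c$ is large. The first cannot be repaired by applying (1) with $\varepsilon/2$. The specialized learner may need no examples at all for accuracy $\varepsilon$, and arbitrarily many for accuracy $\varepsilon/2$.

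**Our main result:** For every $\mu$ there is an explicit learner $L$ such that, for every target $h$ and all $D$ outside a set of measure $\beta$,

$$\delta^L_{D,h}\big((1+\gamma)\varepsilon,\;m+n\big)\le\delta^*_D(\varepsilon,m)+\delta,\qquad n=O\!\left(\frac{\ln(1/(\beta\delta))}{\gamma^2\varepsilon}\right). \tag{2}$$

The overhead $n$ is additive and does not depend on $\mathcal H$, $X$, $\mu$ or $m$. Theorem 9 gives the precise statement. It holds on every standard Borel domain and has an agnostic version (Corollary 10). Both extensions were posed as open problems in [4]. Three further results accompany it.

- *A faster rate.* For distributions with $\delta_D^*(\varepsilon,m)=0$, the overhead $O(\ln(1/(\beta\delta))/(\gamma\varepsilon))$ suffices (Theorem 6). For small $\gamma$, this is fewer examples than it takes to tell error $\varepsilon$ from error $(1+\gamma)\varepsilon$.
- *Proper learners.* There is a proper learner that retains the full guarantee (1) and also satisfies (2) with $2+\gamma$ in place of $1+\gamma$, for fixed $\kappa$ (Theorem 5). This result contains the theorem of [4].
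- *Optimality.* Both overheads are optimal for $\beta=\delta$ (Propositions 13 and 14). Unlike (1), the guarantee (2) uses improper hypotheses, additional examples and an additive term $\delta$. Each of the three is necessary for any accuracy factor below $2$ (Propositions 11 and 13).

As in [4], the exceptional set may depend on the target, and we disregard running time.

**Relation to Work on Semi-supervised Learning:** Ben-David, Lu and Pál [1] proposed knowledge of $D$ as an idealization of unlabeled data. No learner is smart for *every* distribution in a class-independent sense [6,5]. For finite classes containing the two constant functions, the ratio of the sample complexities is $O(\ln|\mathcal H|)$ [5], and a logarithmic ratio occurs for projections [11]. Dughmi and Pour [7,8] obtain guarantees for every distribution by competing only with error rates that can be certified from unlabeled data. Their supervised learners lose a constant factor in the error and square the sample size. These results concern all distributions and are incomparable with ours. For the unrestricted benchmark and most distributions, we know of no earlier improvement on (1).

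**Relation to Work on Bayesian and On-line Learning:** The posterior of the target does not involve $D$ when the two are independent a priori. This fact is well known [16] and underlies [4], from which we also take the minimax step used in Theorems 5 and 6. Posterior sampling and posterior voting are compared in [12].

Theorem 6 uses a mistake-driven weighted majority vote [14], with hypotheses weighted by survival time as in [9]. Theorem 9 uses exponential weights [14], an on-line to batch conversion [13], and an exponential inequality for Gibbs estimators in the style of [17]. Weights that depend on the current instance appear in [10], and comparisons with a quantile of the experts appear in [3]. The two steps specific to our problem are Lemmas 3 and 7.

**Structure of the paper:** After fixing notation in Section 2, we analyze in Section 3 two strategies for a randomly drawn target. Section 4 constructs the smart learners, and Section 5 contains the lower bounds. Section 6 lists what remains open.

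## 2 Notations

Except in Section 4.3, the domain $X$ and the class $\mathcal H\subseteq\{0,1\}^X$ are finite.

- $[k]=\{1,\dots,k\}$. The set of distributions on $X$ is $\Delta$, and $\mu$ is a probability measure on $\Delta$.
- The parameters satisfy $0<\varepsilon,\gamma\le1$, $0<\beta,\delta<1$ and $m\ge0$.
- A *labeling* is a measurable map $\eta:X\to[0,1]$. An example $(x,y)$ has $x\sim D$ and $\Pr[y=1\mid x]=\eta(x)$. Concepts are special labelings.
- For $F:X\to[0,1]$, let $\operatorname{err}(F)=\mathbb E|F(x)-y|$. For two functions, let $d(F,G)=\mathbb E_{x\sim D}|F(x)-G(x)|$.
- A *learner* maps a sample and a random seed to a hypothesis $X\to\{0,1\}$. It may depend on $\mathcal H$, $\mu$ and the numerical parameters. It is *proper* if its hypotheses lie in $\mathcal H$.
- A *competitor* is a learner that also receives $D$. Predictions are always jointly measurable in all inputs and the test point.
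- $\delta^L_{D,\eta}(\varepsilon,m)$ is the probability that $L$, given $m$ examples, returns a hypothesis with error greater than $\varepsilon$.
- $\delta^*_D(\varepsilon,m)$ is the minimum of $\max_{h\in\mathcal H}\delta^A_{D,h}(\varepsilon,m)$ over proper competitors $A$. Our upper bounds remain valid if improper competitors are admitted.
- $V(S)$ is the version space of a sample $S$. Its *radius* is
$$\operatorname{rad}_D(S)=\min_{G:X\to[0,1]}\ \max_{h\in V(S)}d(G,h)\le\tfrac12 .$$

The number $\delta_D^*$ is the value of a finite matrix game whose entries are Borel functions of $D$ [4, Corollary 7]. The lexicographically first optimal strategy is a semialgebraic, hence Borel, function of the matrix. So a single measurable competitor attains $\delta^*_D(\varepsilon,m)$ for all $D$. We call it the *optimal competitor* for $(\varepsilon,m)$.

We put $\lambda_b=\ln(1+1/b)$ for $b>0$ and use the following standard inequalities.

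**Lemma 1** *Let $Z_1,\dots,Z_k$ be an adapted sequence with values in $[0,1]$. Let $Z$ be its sum, and let $z$ be the sum of the conditional means of the $Z_t$ given the past. Then*

$$\mathbb E\exp\Big(\lambda_bZ-\frac zb\Big)\le1,\qquad \mathbb E\exp\Big(\frac z{b+1}-\lambda_bZ\Big)\le1. \tag{3}$$

*Moreover, if random variables $T_1,\dots,T_l$ satisfy $\mathbb Ee^{T_i}\le1$, then*

$$\mathbb E\exp\big(c(T_1+\dots+T_l)\big)\le1\quad\text{for }0\le c\le1/l. \tag{4}$$

**PROOF.** By convexity, $e^{\lambda_bu}\le1+u/b$ and $e^{-\lambda_bu}\le1-u/(b+1)$ for $u\in[0,1]$. Taking conditional expectations one step at a time and using $1+v\le e^v$ gives (3). The exponent in (4) is a convex combination of $T_1,\dots,T_l$ and $0$. $\square$

## 3 Learning a Random Target Revisited

In this section $D$ is fixed but unknown, and the target $h$ is drawn from a known distribution $q$ on $\mathcal H$. Probabilities include this draw. The learner receives $m+n$ examples, and $S$ denotes the first $m$ of them.

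### 3.1 Sampling from the Posterior

Let $L_q$ return a concept drawn from $q$ conditioned on the version space of all $m+n$ examples. Part (a) of the next lemma is essentially Lemma 5 of [4].

**Lemma 2** *Let $f$ be the output of $L_q$, and let $g$ be the output of a competitor on $S$. Then:*

*(a) $\Pr[\operatorname{err}(f)>2\varepsilon]\le2\Pr[\operatorname{err}(g)>\varepsilon]$.*

*(b) $\mathbb E\exp\big(\frac{\gamma n}4(\operatorname{err}(f)-(2+\gamma)\operatorname{err}(g))\big)\le1$.*

**PROOF.** Let $Z$ count the mistakes of $g$ on the last $n$ examples. Given the whole sample and $g$, the concepts $f$ and $h$ have the same law. Hence $(f,g,Z)$ and $(h,g,Z)$ have the same law. Together with $d(f,h)\le d(f,g)+d(h,g)$, this proves (a).

Apply (3) with $b=1/\gamma$ and $z=n\,d(h,g)$. In the second inequality we may replace $h$ by $f$. The two exponents then add up to

$$\frac{\gamma n}{1+\gamma}\big(d(f,g)-(1+\gamma)d(h,g)\big).$$

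Now (b) follows from (4) with $c=(1+\gamma)/4$ and the triangle inequality. $\square$

### 3.2 Voting and Learning from Mistakes Only

Let $n=2k$. The strategy $L'_q$ starts from $V_0=V(S)$ and proceeds as follows.

1. In round $t=1,\dots,k$, let $f_t$ be the $q$-weighted majority vote of $V_{t-1}$, with ties resolved to $0$. Read the next example $(x,y)$. If $f_t(x)=y$, put $V_t=V_{t-1}$. Otherwise put $V_t=\{h'\in V_{t-1}:h'(x)=y\}$.
2. Let $C$ be the set of rounds without a mistake. Let $F$ be the average of the $f_t$ with $t\in C$, or $F=0$ if $C$ is empty.
3. On the points of the last $k$ examples, let $f$ take the observed labels. At every other point $\xi$, independently, let $f(\xi)=1$ with probability $F(\xi)$. Return $f$.

It is essential that Step 1 ignores correctly classified examples. The probability of such a round depends on $D$ and the target only through the error of $f_t$, and the analysis divides this factor out.

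**Lemma 3** *For $0\le s\le1$, we have $\Pr[\operatorname{err}(F)>\operatorname{rad}_D(S)+s]\le2e^{-ks/9}$.*

**PROOF.** Condition on $S$ and renormalize $q$ on $V_0$, so that $q$ is again the law of the target. Let $r=\operatorname{rad}_D(S)$, attained by $G$.

The *record* of Step 1 is the sequence $\tau$ in which $\tau_t=\bot$ for $t\in C$, and otherwise $\tau_t$ is the point read in round $t$. The label of a mistake is $1-f_t(\tau_t)$. Therefore $\tau_1,\dots,\tau_t$ determine $V_t$ and $f_{t+1}$. For target $h$, the record $\tau$ has probability

$$\mathbf 1[h\in V_k]\prod_{t\in C}\big(1-d(f_t,h)\big)\prod_{t\notin C}D(\tau_t).$$

Consequently, for $\alpha>0$,

$$\mathbb E\prod_{t\in C}\frac{\alpha}{1-\operatorname{err}(f_t)}\le\sum_\tau\alpha^{|C|}\,q(V_k)\prod_{t\notin C}D(\tau_t). \tag{5}$$

For each $\xi$, the majority label minimizes $\sum_{h'\in V_{t-1}}q(h')|u-h'(\xi)|$ over $u\in[0,1]$. Comparing with $u=G(\xi)$ gives

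$$\sum_\xi D(\xi)\,q\{h'\in V_{t-1}:h'(\xi)\ne f_t(\xi)\}\le\sum_{h'\in V_{t-1}}q(h')\,d(G,h')\le r\,q(V_{t-1}).$$

Thus summing over $\tau_k$ in (5) leaves at most $\alpha+r$ times the corresponding sum for $k-1$ rounds. By induction,

$$\mathbb E\prod_{t\in C}\frac{\alpha}{1-\operatorname{err}(f_t)}\le(\alpha+r)^k. \tag{6}$$

First take $\alpha=1/4$. Since $r\le1/2$, we get $\mathbb E\,4^{-|C|}\le(3/4)^k$, and so

$$\Pr[|C|\le k/8]\le(4^{1/8}\cdot3/4)^k\le e^{-k/9}.$$

Next take $\alpha=1-r$. Suppose that $|C|>k/8$ and $\operatorname{err}(F)>r+s$. The error of $F$ is the mean of the errors of the $f_t$ with $t\in C$. By the inequality of arithmetic and geometric means, the product in (6) is at least

$$\Big(\frac{1-r}{1-\operatorname{err}(F)}\Big)^{|C|}\ge e^{sk/8}.$$

By Markov's inequality this has probability at most $e^{-sk/8}$. Adding the two bounds proves the lemma. $\square$

Step 3 is analyzed by a computation of the kind used for the missing mass [15].

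**Lemma 4** *For $0\le s\le1$, the output $f$ of $L'_q$ satisfies $\Pr[\operatorname{err}(f)>\operatorname{rad}_D(S)+s]\le3e^{-ns/20}$.*

**PROOF.** Condition on $h$ and $F$, and put $e_\xi=|F(\xi)-h(\xi)|$. We can write $\operatorname{err}(f)=\sum_\xi D(\xi)U_\xi B_\xi$. Here $U_\xi$ indicates that $\xi$ is absent from the last $k$ examples, and the $B_\xi$ are Bernoulli variables with means $e_\xi$, independent of each other and of those examples. For $Y\subseteq X$,

$$\mathbb E\prod_{\xi\in Y}U_\xi=(1-D(Y))^k\le\prod_{\xi\in Y}e^{-kD(\xi)}.$$

Expanding the following product over subsets $Y$, we obtain

$$\mathbb Ee^{k\operatorname{err}(f)}=\mathbb E\prod_\xi\Big(1+U_\xi B_\xi\big(e^{kD(\xi)}-1\big)\Big)\le\prod_\xi\Big(1+e_\xi\big(1-e^{-kD(\xi)}\big)\Big)\le e^{k\operatorname{err}(F)}.$$

Hence $\Pr[\operatorname{err}(f)>\operatorname{err}(F)+s/10]\le e^{-ks/10}$. Combine this with Lemma 3, applied to $9s/10$. $\square$

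## 4 Smart PAC-Learners

From now on the target is arbitrary and $D$ is drawn from $\mu$. Sections 4.1 and 4.2 remove the prior $q$ from the two preceding strategies by duality. Section 4.3 needs no prior on targets and leads to the main result. In all three we finish with the following case of Markov's inequality: for a fixed labeling and an event $E$,

$$\mu\{D:\Pr[E\mid D]>\delta\}\le\Pr[E]/\delta. \tag{7}$$

### 4.1 Proper Learners with Few Exceptions

Let $M=m+n$. Following [4], define the performance ratio

$$\rho^L_{D,h}=\delta^L_{D,h}(2\varepsilon,M)/\delta^*_D(\varepsilon,M),$$

and set it to $0$ if the denominator vanishes. In that case the numerator vanishes too for the learners below, by Lemma 2(a).

**Theorem 5** *For every $\mu$ and $0<\kappa\le1$, there is a proper learner $L$ using $M$ examples such that, for every $h\in\mathcal H$:*

*(a) $\mu\{D:\rho^L_{D,h}\ge2c\}<1/c+\kappa$ for all $c>1$.*

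*(b) $\mu\{D:\delta^L_{D,h}((2+\gamma)\varepsilon,M)>\delta^*_D(\varepsilon,m)+\delta\}\le\frac6{\kappa\delta}\,e^{-\gamma^2\varepsilon n/16}$ for all $\delta>0$.*

**PROOF.** Let $g$ be the output on $S$ of the optimal competitor for $(\varepsilon,m)$. For a learner $L$ with output $f$, and for target $h$, put

$$\Psi_h(L)=\mathbb E\exp\Big(\frac{\gamma n}8\big(\operatorname{err}(f)-(2+\tfrac\gamma2)\operatorname{err}(g)\big)\Big),\qquad v_h(L)=\int\rho^L_{D,h}\,d\mu+\frac\kappa2\Psi_h(L).$$

The vector $v(L)$ is nonnegative and linear under mixing of learners. Apply Lemma 2(a) to the optimal competitor for $(\varepsilon,M)$, run on the whole sample, and apply Lemma 2(b) to $g$ with $\gamma/2$. This gives $q\cdot v(L_q)\le2+\kappa/2$. In particular, $v(L_q)$ is finite when $q$ has full support. Let $\mathcal K$ be the convex hull of these finite vectors.

We claim that $\mathcal K$ meets $(-\infty,2+\kappa]^{\mathcal H}$. Otherwise a separating hyperplane yields a probability vector $q$ with $q\cdot v\ge2+\kappa$ for all $v\in\mathcal K$. Let $q'$ be the mixture of $q$ and the uniform distribution with weights $1-s$ and $s$. Then

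$$(1-s)(2+\kappa)\le q'\cdot v(L_{q'})\le2+\kappa/2,$$

which is false for small $s>0$.

So some mixture $L$ has $\int\rho^L_{D,h}\,d\mu\le2+\kappa$ and $\Psi_h(L)\le6/\kappa$ for all $h$. Markov's inequality gives (a). If $\operatorname{err}(g)\le\varepsilon$ and $\operatorname{err}(f)>(2+\gamma)\varepsilon$, the exponent in $\Psi_h$ is at least $\gamma^2\varepsilon n/16$. Markov's inequality and (7) now give (b). $\square$

Part (a) is the theorem of [4] at sample size $M$.

### 4.2 Approaching the Radius of the Version Space

If $\delta^*_D(\varepsilon,m)=0$, every consistent proper learner is $2\varepsilon$-accurate [4, Corollary 4]. The next theorem closes this gap at the rate $1/n$.

**Theorem 6** *Let $n\ge20\ln(3/(\beta\delta))/(\gamma\varepsilon)$ be even. For every $\mu$ there is a learner $L$ such that, for every $h\in\mathcal H$ and all $D$ outside a set of measure at most $\beta$,*

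$$\delta^L_{D,h}\big((1+\gamma)\varepsilon,m+n\big)\le\Pr[\operatorname{rad}_D(S)>\varepsilon\mid D]+\delta.$$

*The first term on the right vanishes whenever $\delta^*_D(\varepsilon,m)=0$.*

**PROOF.** Consider the finite zero-sum game whose rows are the maps from samples of size $m+n$ to $\{0,1\}^X$ and whose columns are the targets. The row player pays the probability, over $D\sim\mu$ and the sample, of the event

$$E=\{\operatorname{err}(f)>\operatorname{rad}_D(S)+\gamma\varepsilon\}.$$

By Lemma 4, every mixed column strategy $q$ has a reply that pays at most $3e^{-\gamma\varepsilon n/20}\le\beta\delta$. By the Minimax Theorem, one mixed row strategy achieves this bound against every target. Now apply (7).

If $\delta_D^*(\varepsilon,m)=0$, then on every sample of positive probability the optimal competitor returns a hypothesis within $\varepsilon$ of all consistent concepts. Hence $\operatorname{rad}_D(S)\le\varepsilon$ almost surely. $\square$

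### 4.3 Matching an Arbitrary Competitor

Now let $X$ be any standard Borel space, so that $\Delta$ is standard Borel as well. Fix a competitor $A$ that uses $m$ examples and a uniform seed $\omega\in[0,1]$. Write $\theta=(D,\omega)$, and let $g_\theta$ be the output of $A$ on $S$.

For a fixed labeling $\eta$, we draw $D\sim\mu$ and $\omega$, and then the examples $(x_1,y_1),(x_2,y_2),\dots$. Let $\pi(\cdot\mid x_1,\dots,x_j)$ be a regular conditional law of $\theta$ given the first $j$ points. It depends on $\mu$ but not on $\eta$. The labels are produced from the points by a rule that does not involve $\theta$. Therefore $\pi$ is also the conditional law of $\theta$ given the first $j$ *labeled* examples.

The learner $L_\gamma$ uses $m+n$ examples, where $n=2k$. Put $b=3/\gamma$, and let $G_t(\theta)$ count the mistakes of $g_\theta$ on examples $m+1,\dots,m+t$.

1. For $t\in[k]$ and $\xi\in X$, define a probability measure and a prediction by
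$$W_t(d\theta\mid\xi)\propto e^{-\lambda_bG_{t-1}(\theta)}\,\pi(d\theta\mid x_1,\dots,x_{m+t-1},\xi),\qquad F_t(\xi)=\int g_\theta(\xi)\,W_t(d\theta\mid\xi).$$
2. Let $F=\frac1k\sum_tF_t$, and let $f_u=\mathbf 1[F>u]$ for $u\in[0,1]$.
3. Let $N(u)$ count the mistakes of $f_u$ on the last $k$ examples. Draw $u\in[0,1]$ with density proportional to $e^{-\lambda_{b+2}N(u)}$, and return $f=f_u$.

The usual regret bound for exponential weights charges the logarithm of the inverse prior weight of an expert. Here the true $\theta$ may have weight zero. The next lemma shows that no such charge arises. Put

$$\Lambda_t=\sum_{j\le t}|F_j(x_{m+j})-y_{m+j}|.$$

**Lemma 7** *For every labeling, $\mathbb E\exp\big(\Lambda_k/(b+1)-\lambda_bG_k(\theta)\big)\le1$.*

**PROOF.** Let $\Phi_t=\exp(\Lambda_t/(b+1)-\lambda_bG_t(\theta))$, and let $\mathcal F_t$ be generated by the first $m+t$ examples. Write $(x,y)$ for example $m+t$, and put $\ell=|F_t(x)-y|$. Since $y\in\{0,1\}$, the number $\ell$ is the probability under $W_t(\cdot\mid x)$ that $g_\theta(x)\ne y$.

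Given $\mathcal F_t$, the numbers $\Lambda_{t-1}$ and $\ell$ are fixed, and $\theta$ has law $\pi(\cdot\mid x_1,\dots,x_{m+t})$. Weighting this law by $\Phi_{t-1}$ and normalizing gives exactly $W_t(\cdot\mid x)$. Since $1-e^{-\lambda_b}=1/(b+1)$, it follows that

$$\mathbb E[\Phi_t\mid\mathcal F_t]=\mathbb E[\Phi_{t-1}\mid\mathcal F_t]\cdot e^{\ell/(b+1)}\Big(1-\frac\ell{b+1}\Big)\le\mathbb E[\Phi_{t-1}\mid\mathcal F_t].$$

Thus $\mathbb E\Phi_k\le\dots\le\mathbb E\Phi_0=1$. $\square$

**Lemma 8** *For every labeling, the output $f$ of $L_\gamma$ and the output $g=g_\theta$ of the competitor satisfy*

$$\mathbb E\exp\Big(\frac{\gamma n}{60}\big(\operatorname{err}(f)-(1+\gamma)\operatorname{err}(g)\big)\Big)\le1.$$

**PROOF.** Let $\bar N=\int_0^1N(u)\,du$. This equals the sum of $|F(x)-y|$ over the last $k$ examples. Define

$$\begin{aligned}
T_1&=\lambda_bG_k(\theta)-\frac{k\operatorname{err}(g)}b, & T_2&=\frac{\Lambda_k}{b+1}-\lambda_bG_k(\theta),\\
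T_3&=\frac{k\operatorname{err}(F)}{b+2}-\frac{\Lambda_k}{b+1}, & T_4&=\lambda_{b+2}\bar N-\frac{k\operatorname{err}(F)}{b+2},\\
T_5&=\frac{k\operatorname{err}(f)}{b+3}-\lambda_{b+2}\bar N.
\end{aligned}$$

We verify that $\mathbb Ee^{T_i}\le1$ for each $i$. For $T_2$ this is Lemma 7. For the others we condition on $\theta$, which makes the examples independent.

For $T_1$ and $T_4$, use the first inequality in (3). It applies because $g$ and $F$ are determined before the examples on which they are evaluated.

For $T_3$, the increments of $\Lambda_k$ have conditional means $\operatorname{err}(F_t)$, and these sum to $k\operatorname{err}(F)$. Use the second inequality in (3) with parameter $b+1$, together with $\lambda_{b+1}\le1/(b+1)$.

For $T_5$, let $Q=\int_0^1e^{-\lambda_{b+2}N(u)}du$. Jensen's inequality gives $Q\ge e^{-\lambda_{b+2}\bar N}$. Averaging over the draw in Step 3, we get

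$$\mathbb Ee^{T_5}\le\mathbb E\Big[Q\,e^{k\operatorname{err}(f)/(b+3)}\Big]=\int_0^1\mathbb E\exp\Big(\frac{k\operatorname{err}(f_u)}{b+3}-\lambda_{b+2}N(u)\Big)du\le1,$$

where the last step is again (3).

Finally, the sum telescopes:

$$\sum_{i=1}^5T_i=k\Big(\frac{\operatorname{err}(f)}{b+3}-\frac{\operatorname{err}(g)}b\Big)=\frac{\gamma n}{6(1+\gamma)}\big(\operatorname{err}(f)-(1+\gamma)\operatorname{err}(g)\big).$$

Apply (4) with $c=(1+\gamma)/10$. $\square$

We can now prove the main result.

**Theorem 9** *Let $X$ be a standard Borel space, $\mu$ a probability measure on $\Delta$, and $A$ a competitor using $m$ examples. Let*

$$n\ge\frac{240}{\gamma^2\varepsilon}\ln\frac1{\beta\delta}$$

*be even. Then $L=L_{\gamma/2}$ satisfies, for every labeling $\eta$,*

$$\mu\Big\{D:\ \delta^L_{D,\eta}\big((1+\gamma)\varepsilon,m+n\big)>\delta^A_{D,\eta}(\varepsilon,m)+\delta\Big\}\le\beta.$$

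*In particular, if $X$ and $\mathcal H$ are finite and $A$ is the optimal competitor, then for every $h\in\mathcal H$ inequality (2) holds outside a set of measure at most $\beta$.*

**PROOF.** Let $E$ be the event that $\operatorname{err}(f)-(1+\gamma/2)\operatorname{err}(g)>\gamma\varepsilon/2$. By Lemma 8 with $\gamma/2$ and Markov's inequality,

$$\Pr[E]\le e^{-\gamma^2\varepsilon n/240}\le\beta\delta.$$

If $\operatorname{err}(f)>(1+\gamma)\varepsilon$, then $\operatorname{err}(g)>\varepsilon$ or $E$ occurs. The theorem follows from (7). $\square$

**Corollary 10** *Let $n\ge240\ln(1/(\beta\delta))/\gamma^2$ be even. For every labeling and all $D$ outside a set of measure at most $\beta$, the learner $L_{\gamma/2}$ satisfies $\operatorname{err}(f)\le\operatorname{err}(g)+\gamma$ with probability at least $1-\delta$.*

*Hence, if $A$ agnostically learns a class with excess error $\varepsilon$ and failure probability $\delta'$, then on these distributions $L_{\gamma/2}$ has excess error at most $\varepsilon+\gamma$ with failure probability at most $\delta'+\delta$.*

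**PROOF.** Since $\operatorname{err}(g)\le1$, the inequality $\operatorname{err}(f)>\operatorname{err}(g)+\gamma$ implies the event $E$ of the preceding proof with $1$ in place of $\varepsilon$. $\square$

## 5 Lower Bounds

All classes in this section are finite, all competitors are proper, and $\mu$ is uniform on the distributions constructed. We write $M$ for the learner's total sample size. Except in Proposition 12, the competitors use no examples. A lower bound on $M$ is then a lower bound on any overhead that is to be valid for all $m$.

### 5.1 What Proper Learners Cannot Do

The first construction is a variant of the projection examples in [5,11].

**Proposition 11** *Let $\varepsilon\le1/2$ and $M,N\ge1$. There are $\mathcal H$ and $\mu$, with $\delta^*_D(\varepsilon,0)=0$ on the support of $\mu$, such that every proper learner using $M$ examples has a target with*

$$\Pr[\operatorname{err}(f)<2\varepsilon(1-\varepsilon)]\le(2^{M+1}+1)/N.$$

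**PROOF.** Let $X=\{0,1\}^N$ and $h_j(\xi)=\xi_j$ for $j\in[N]$. Let $D_0$ have independent coordinates with mean $\varepsilon$. For $i\in[N]$, let $D_i$ be $D_0$ conditioned on $\xi_i=0$. These $N$ distributions carry $\mu$. Under $D_i$, the concept $h_i$ is within $\varepsilon$ of every concept, and any two other concepts have distance $2\varepsilon(1-\varepsilon)$.

Choose $D_I$ and $h_J$ uniformly and independently. An error below $2\varepsilon(1-\varepsilon)$ requires one of three events.

- $I=J$. This has probability $1/N$.
- $f=h_J$. Given the points and the seed, which are independent of $J$, at most $2^M$ outputs are possible. So the probability is at most $2^M/N$.
- $f=h_I$. Since $D_i\le2D_0$ pointwise, the probability is at most $\frac{2^M}N\sum_i\Pr_{D_0}[f=h_i]=2^M/N$.

Some fixed target does no better than the average over $J$. $\square$

For small $\varepsilon$ and large $N$, this rules out every constant factor below $2$ for proper learners, whatever the class-independent overhead. The measure bound in (1) is also optimal up to a constant.

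**Proposition 12** *For every integer $c\ge1$ there are $\mathcal H,\mu,\varepsilon$ such that every proper learner using $M=1$ example has a target $h$ with $\mu\{D:\rho^L_{D,h}\ge2c\}\ge1/(4c+1)$.*

**PROOF.** Put $N=4c+1$ and $\varepsilon=1/(4c)$. Let $X$ consist of the two-element subsets of $[N]$. Let $h_0=0$, and let $h_j(\xi)=\mathbf 1[j\in\xi]$ for $j\in[N]$. Let $D_i$ be uniform on the pairs containing $i$.

Under $D_i$, a competitor may return $h_i$ on label $1$ and $h_0$ on label $0$. This shows $\delta^*_{D_i}(\varepsilon,1)\le\varepsilon$. The value is positive, because $h_i$ and $h_j$ agree on $\{i,j\}$ and have distance $1-\varepsilon>2\varepsilon$.

For distribution $D_i$ and target $h_i$, only $h_i$ is $2\varepsilon$-accurate. The example $(\{i,j\},1)$ is equally likely under $(D_i,h_i)$ and $(D_j,h_j)$. So the learner's success probability, averaged over $i$, is at most $1/2$. For some $i$ we therefore have $\rho^L_{D_i,h_i}\ge1/(2\varepsilon)=2c$. $\square$

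### 5.2 The Number of Additional Examples

We use two standard facts about relative entropy. First, it is at most the $\chi^2$-divergence. For Bernoulli laws with means $u,v$, this bound is $(u-v)^2/(v(1-v))$. Second, data processing gives

$$P(E)\ge p\quad\Longrightarrow\quad\ln\frac1{P'(E)}\le\frac{\operatorname{KL}(P\|P')+\ln2}p. \tag{8}$$

**Proposition 13** *Let $\varepsilon\le1/2$, $\gamma\le1/24$ and $M\ge1$. For each of the following statements there are $\mathcal H$ and $\mu$, with $\delta^*_D(\varepsilon,0)=0$ on the support of $\mu$, such that every learner using $M$ examples satisfies the statement for some target:*

*(a) $\Pr[\operatorname{err}(f)\ge2\varepsilon]\ge(1-2\varepsilon)^M/6$.*

*(b) $\Pr[\operatorname{err}(f)>(1+\gamma)\varepsilon]\ge\frac18\exp(-1152(4\gamma\varepsilon M+2))$.*

**PROOF.** The domain consists of $k$ blocks of three points and one further point $*$. The class contains all functions that vanish at $*$ and read $000$, $100$, $110$ or $111$ on each block. A distribution selects two points in each block, gives each of them mass $\varepsilon/k$, and puts the rest on $*$. The concept that separates the selected points in every block is within $\varepsilon$ of all concepts. Hence $\delta_D^*(\varepsilon,0)=0$.

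Draw the target uniformly among the concepts that are constant on every block. Condition on the sample and on $f$. In the blocks missed by the sample, the selected pairs and the labels are still independent and uniform. In such a block $j$, the hypothesis errs on $1+Z_j$ selected points. Here $Z_j=0$ if $f$ separates the pair, and otherwise $Z_j$ is a uniform sign. The second case has probability at least $1/3$. Taking $k=1$ proves (a).

For (b), take $k=\lceil4\varepsilon M/\gamma+1/\gamma^2\rceil$. By Markov's inequality, with probability at least $1/2$ the sample meets at most $4\varepsilon M\le\gamma k$ blocks. In that case the event $E=\{\sum_jZ_j>2\gamma k\}$, with the sum over the missed blocks, implies $\operatorname{err}(f)>(1+\gamma)\varepsilon$.

Change the law of each $Z_j$ by the density $1+24\gamma Z_j$. The total relative entropy is at most $576\gamma^2k$. Under the new law each $Z_j$ has mean at least $8\gamma$, so the sum has mean at least $4\gamma k$ and variance at most $k$. By Chebyshev's inequality, $E$ then has probability at least $1/2$. By (8), its original probability is at least $\frac14e^{-1152\gamma^2k}$. Finally, $\gamma^2k\le4\gamma\varepsilon M+2$. $\square$

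Part (a) shows that, below accuracy $2\varepsilon$, even improper learners need additional examples and an additive term in the failure probability. Under the guarantee of Theorem 6, the probability in (b) is at most $\beta+\delta$. So that theorem is optimal up to a constant factor when $\beta=\delta$ is small.

The last result shows that the faster rate does not extend to all distributions, even if a constant factor in front of $\delta_D^*$ is allowed.

**Proposition 14** *Let $c\ge1$, and let $K\ge\max\{6,4c\}$ be an integer. Let $\varepsilon\le1/6$, $\gamma\le1/(8K^3)$ and $\delta\le2^{-4K-2}$. There are a class $\mathcal H$ and distributions $D_1,D_2$ such that every learner with*

$$\delta^L_{D_i,h}\big((1+\gamma)\varepsilon,M\big)\le c\,\delta^*_{D_i}(\varepsilon,0)+\delta\quad\text{for } i=1,2\text{ and all }h\in\mathcal H$$

*uses at least $M_0=\ln(1/\delta)/(520K^6\gamma^2\varepsilon)$ examples.*

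**PROOF.** *The construction.* The domain consists of a point $*$ and a set $B$, divided into blocks $B_1,\dots,B_K$ of a large common size $T$. Let $p_j(f)$ be the fraction of $B_j$ on which $f=1$, and let $\bar p(f)$ be the mean of these fractions. Put $a=4K^2\gamma$. For $t,j\in[K]$, define

$$q_{tj}=\tfrac12\big(1+a-Ka\,\mathbf 1[j=t]\big)\in[\tfrac14,\tfrac34].$$

A function $h$ has *type* $t$ if $h(*)=0$ and $|p_j(h)-q_{tj}|\le\gamma$ for all $j$. The class consists of the zero function, the indicators of the blocks, and all functions that have a type. The distribution $D_i$ spreads mass $w_i$ uniformly over $B$ and puts the rest on $*$, where

$$w_1=\frac\varepsilon{1/2+\gamma}\le2\varepsilon,\qquad w_2=\frac\varepsilon{1/2+\gamma-4K\gamma}\le3\varepsilon.$$

Define

$$R_t(f)=\frac1K\sum_j\big(p_j(f)(1-q_{tj})+(1-p_j(f))q_{tj}\big)=\frac12+a\big(p_t(f)-\bar p(f)\big).$$

Then, for every $f$,

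$$\sum_t\big(R_t(f)-\tfrac12\big)=0. \tag{9}$$

*The competitors.* If $f$ is constant on every block and $h$ has type $t$, they differ on a fraction of $B$ that is within $\gamma$ of $R_t(f)$. We have $R_t(0)=1/2$, and $R_t(\mathbf 1_{B_j})=1/2-4K\gamma$ for $j\ne t$. The zero function and the indicators are within $2w_i/K\le\varepsilon$ of each other. So returning $0$ shows $\delta^*_{D_1}(\varepsilon,0)=0$. Returning a uniformly random indicator shows $\delta^*_{D_2}(\varepsilon,0)\le1/K$.

*Passing to independent labels.* Suppose that $L$ satisfies the hypothesis with $M<M_0$. Let $P_{it}$ be the law of an example with $x\sim D_i$ whose label has mean $q_{tj}$ on $B_j$ and is $0$ at $*$. Draw a random function $h$ with independent values having these means. As $T\to\infty$, each of the following events has probability tending to $1$, uniformly over learners and $M<M_0$.

- The function $h$ has type $t$.
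- No point of $B$ is sampled twice. Outside such repetitions, the sample can be coupled to agree with a sample from $P_{it}^M$.
- The fraction of $B$ on which the output $f$ differs from $h$ is within $\gamma$ of $R_t(f)$. Indeed, given the sample and $f$, the unseen values of $h$ remain independent, and Chebyshev's inequality applies.

Fix $T$ so large that the three exceptional probabilities add up to at most $\delta$.

*The two requirements conflict.* Let $E_t=\{R_t(f)>1/2+3\gamma\}$. Under $D_1$, a $(1+\gamma)\varepsilon$-accurate hypothesis errs on at most a fraction $(1+\gamma)(1/2+\gamma)\le1/2+2\gamma$ of $B$. Hence, with the learner's seed included in the probability,

$$P_{1t}^M(E_t)\le2\delta\quad\text{for all }t.$$

Under $D_2$, the corresponding fraction is at most $1/2+2\gamma-4K\gamma$. So, under $P_{21}^M$, we have $R_1(f)\le1/2-(4K-3)\gamma$ with probability at least $1-c/K-2\delta\ge1/2$. By (9), this forces $E_t$ for some $t\ne1$. Thus there is a $t\ne1$ with $P_{21}^M(E_t)\ge1/(2K)$.

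It remains to compare $P_{21}$ with $P_{1t}$. We have $w_2-w_1=4K\gamma w_1w_2/\varepsilon\le12K\gamma w_1$. The label means differ in only two blocks, by $2K^3\gamma$ in each. By the chain rule,

$$\operatorname{KL}(P_{21}\|P_{1t})\le\frac{144K^2\gamma^2w_1}{1-w_1}+\frac{2w_2}K\cdot\frac{4K^6\gamma^2}{3/16}\le(432K^2+128K^5)\gamma^2\varepsilon\le130K^5\gamma^2\varepsilon.$$

Now (8) gives $\ln(1/(2\delta))\le2K(130K^5\gamma^2\varepsilon M+\ln2)$. Since $(2K+1)\ln2\le\frac12\ln(1/\delta)$, it follows that $M\ge M_0$, a contradiction. $\square$

For $\beta<1/2$, neither $D_1$ nor $D_2$ can be exceptional. Taking $c=1$ and $K=6$ shows that the overhead in Theorem 9 is optimal up to a constant factor for $\beta=\delta$, once $\varepsilon,\gamma,\delta$ are below absolute constants.

## 6 Open Problems

- Our lower bounds do not determine the dependence on $\beta$ when $\ln(1/\beta)$ is much larger than $\ln(1/\delta)$. Does (2) hold with overhead $O\big(\ln(1/\delta)/(\gamma^2\varepsilon)+\ln(1/\beta)/(\gamma\varepsilon)\big)$?
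- The lower bounds on the overhead use small $m$. Can the overhead be reduced when $m$ is already large?
- The learner of Theorem 9 is explicit but integrates over a posterior on $\Delta$, and the learner of Theorem 6 comes from the Minimax Theorem. For which classes and measures can they be implemented in polynomial time?
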